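# Sharp Accuracy Exponents for Preference-Free Exploration with Limited Episode-Start Randomization in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective policies often have to be deployed with little or no randomization. We determine how this restriction changes the accuracy exponent of reward-free exploration in finite linear MDPs. After exploring, the learner receives a Lipschitz utility of the expected return vector. It must come within $\varepsilon$ of the best deterministic Markov policy, using an episode-start lottery over at most $k$ such policies. Up to factors polynomial in the dimension, the horizon, $k$ and logarithmic terms,

$$\varepsilon^{-2-1/(1+\kappa+\cdots+\kappa^{k-1})}$$

episodes suffice. Here $\kappa=3/2$ in general, and $\kappa=2$ in anchored models whose anchors can be sampled. The bound is independent of the numbers of states and objectives. Both sequences of exponents are optimal, even with a simulator and known rewards, on instances with $O(\log(1/\varepsilon))$ features and objectives. Thus anchors change the exponent for every $k\ge2$, and order $\log\log(1/\varepsilon)$ policies are needed in the worst case to recover the rate $\varepsilon^{-2}$. We also determine how rarely the lottery can leave its main policy. The algorithm is not computationally efficient.

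## 1. Introduction

In multi-objective reinforcement learning (MORL), a policy earns a vector of expected returns, and users disagree about how to rank such vectors (Roijers et al., 2013). Preference-free exploration (PFE) collects one dataset that must serve every later user. Hu and Yu (2026) study PFE in linear MDPs. They evaluate the convex hull of deterministic returns, since a deployment can draw a policy at the start of each episode. Their limitations include deployments that cannot randomize, and models without anchors.

We study these two issues together. Each policy in a lottery has to be stored and audited, and users may expect the same behavior in almost every episode. We therefore allow at most $k$ deterministic policies, one of which must be used with probability at least $1-\beta$. The benchmark is the nonconvex set of deterministic returns.

Three difficulties arise. (C1) A deterministic policy cannot split a state between actions, so reaching a target is a subset-sum problem with unknown weights. (C2) A rarely used policy can correct the resulting error finely, but only over a short range. (C3) Without anchors, a state that is rare under one policy may be common under the policies used to estimate its probability.

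**Contributions.** (M1) We give an algorithm whose sample complexity has the following exponents in $1/\varepsilon$ when $\beta=1$. The remaining factors are polynomial in the dimension, the horizon, $k$ and logarithmic terms.

| Policies in the lottery | 1 | 2 | 3 | $k$ |
|---|---|---|---|---|
| Linear MDP, online episodes | $3$ | $12/5$ | $42/19$ | $2+\frac{1}{2((3/2)^k-1)}$ |
| Anchored, with anchor sampling | $3$ | $7/3$ | $15/7$ | $2+\frac1{2^k-1}$ |

(M2) We prove that every entry is optimal when the numbers of features and objectives may be logarithmic in $1/\varepsilon$. In the hard instances, a deterministic policy is optimal among all randomized policies. The lottery therefore helps only by saving data.

(M3) In the same regime, we find how much randomization the rate $\varepsilon^{-2}$ requires, up to logarithms. It takes order $\log\log(1/\varepsilon)$ policies, with $\beta$ about $\varepsilon^{1/3}$ in general and $\varepsilon^{1/2}$ with sampled anchors.

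**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the protocol. Section 4 gives two geometric lemmas, Section 5 the algorithm, and Section 6 the theorems. All proofs are in the appendix.

## 2. Related Work & Protocol Alignment

For linear preferences, deterministic policies are optimal and the usual rate is $\varepsilon^{-2}$ (Wu et al., 2021; Wagenmaker et al., 2022; Hu and Yu, 2026; Wang, 2026). The reward-free guarantees of Miryoosefi and Jin (2022) for constraints, and of Qiu et al. (2024) for Tchebycheff utilities, allow randomized output policies. They do not treat randomization as a limited resource.

With a known model, constrained MDPs need few randomizations (Feinberg and Shwartz, 1996), and atomless ones need none (Feinberg and Piunovskiy, 2019). McMahan (2024) gives approximation schemes for deterministic planning. In supervised learning, heavy atoms are a recognized obstacle to derandomization (Cotter et al., 2019; Noarov and Roth, 2026), and Larsen et al. (2024) study the multi-distribution case. We quantify how many samples each additional deployed policy saves.

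Several of our tools are borrowed. The rounding step is a form of the Shapley–Folkman lemma (Starr, 1969). The coverage step combines LSVI-UCB (Jin et al., 2020) with an exploration reward from Wagenmaker et al. (2022). The sampling design adapts Kiefer and Wolfowitz (1960). The lower bound uses an induction on heights of rational subspaces, in the manner of Schmidt (1967) and Nesterenko (1985). Exponents of a similar shape occur in batched bandits (Perchet et al., 2016), where the scarce resource is adaptivity.

## 3. Model and Protocols

### 3.1. Linear MDPs

The state set $\mathcal S$ and action set $\mathcal A$ are finite, the horizon is $H$, and the initial state $s_1$ is fixed. Known features $\phi_h(s,a)\in\mathbb R^d$ and unknown $\mu_h$ satisfy

$$P_h(s'\mid s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle,\qquad \|\phi_h\|\le1,\qquad \|\mu_h[f]\|\le\sqrt d\,\|f\|_\infty .$$

Here $\|\cdot\|$ is the Euclidean norm and $q[f]=\sum_sq(s)f(s)$. Objective $i\in[m]$ has mean reward $\langle\phi_h,\theta_{h,i}\rangle\in[0,1]$, with $\|\theta_{h,i}\|\le\sqrt d$.

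A *rule* is a map $\pi:\mathcal S\to\mathcal A$. At a given stage we write $\phi^\pi(s)=\phi(s,\pi(s))$. A deterministic Markov policy has one rule per stage. Its mean features are $x_h^\pi=\mathbb E_\pi\phi_h(s_h,a_h)$, and its returns are $v_i(\pi)=\sum_h\langle x^\pi_h,\theta_{h,i}\rangle$. These return vectors form the set $\mathcal V_{\rm det}$.

**Assumption 3.1** (Sampled anchors). All features lie in the simplex $\Delta_d$. For each $h$ and $j$, a known pair has feature $e_j$, and the learner can sample its transition. One such call per stage counts as an episode.

This combines Assumptions 5.1 and 5.2 of Hu and Yu (2026). We set $\kappa=2$ when it is imposed and $\kappa=3/2$ otherwise. Put
$$\Gamma_k=1+\kappa+\dots+\kappa^{k-1}.$$

### 3.2. Protocol and objective

**Definition 3.2** (Lottery). A $(k,\beta)$-lottery consists of deterministic Markov policies $\pi^1,\dots,\pi^k$ and weights $\alpha\in\Delta_k$ with $\alpha_1\ge1-\beta$. Its return is $\sum_j\alpha_jv(\pi^j)$.

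**Definition 3.3** (PFE with limited randomization). The learner explores for $N$ episodes and sees only transitions. A query then reveals the mean rewards and a utility $u:\mathbb R^m\to\mathbb R$ that is 1-Lipschitz in $\|\cdot\|_\infty$. The learner is $(\varepsilon,\delta,k,\beta)$-*accurate* if, with probability at least $1-\delta$, it answers every query with a $(k,\beta)$-lottery whose return $v$ satisfies
$$u(v)\ge\max_{v'\in\mathcal V_{\rm det}}u(v')-\varepsilon .$$

An important example is the Tchebycheff utility $u(v)=\min_i(v_i-v_i^0)$, where $v^0$ is a target.

## 4. Geometry of Deployable Lotteries

### 4.1. Light atoms can imitate another measure

At each stage, draw independent scores $\psi(s,a)$ uniformly from $[0,1]$.

**Definition 4.1** (Threshold rule). The threshold rule with parameter $\vartheta\in\mathbb R^d$ selects $\arg\max_a\{\psi(s,a)+\langle\vartheta,\phi(s,a)\rangle\}$, with ties broken in a fixed order. A threshold policy uses such a rule at every stage.

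Let $F_\vartheta(s)=\max_a\langle\vartheta,\phi(s,a)\rangle$.

**Lemma 4.2** (Exchange). *Almost surely, the following holds. Let $q,q'$ be nonnegative measures on a set of states, with $q(s)\le\eta$ for all $s$. Suppose $(q'-q)[F_\vartheta]\le\eta'$ whenever $\|\vartheta\|\le1$. Then for every rule $\pi'$ there is a threshold rule $\pi$ with*
$$\|q[\phi^\pi]-q'[\phi^{\pi'}]\|\le\eta'+2d\eta .$$

### 4.2. Few weights cannot serve every scale

Integer combinations of lottery weights can be much smaller than any single weight. The next lemma limits what such cancellation can achieve.

**Lemma 4.3** (Scales). *Let $\alpha\in\Delta_k$, $Q\ge2$ and $\kappa\in\{3/2,2\}$. Consider the scales $t=\frac12,\frac1{2Q},\frac1{2Q^2},\dots,t_0$, and let $T\ge1/t_0$. Suppose each scale has a vector $z_t\in\mathbb Z^k$ with*
$$\|z_t\|_\infty\le2(Tt)^{1-1/\kappa},\qquad t/2\le\langle\alpha,z_t\rangle\le3t/2 .$$
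*Then $T\le(800k^2Q^2\,Tt_0)^{\kappa^{k-1}}$.*

## 5. Algorithm

The main policy is fitted to estimated state probabilities, and it may overfit. The other policies make the true model imitate the estimated one. In a component of weight $a$, a state of probability $p$ is an atom of size $ap$. This atom must be small enough for Lemma 4.2, yet large enough to absorb the estimation error at that state. Each weight therefore serves one band of probabilities.

### 5.1. Parameters

For a large absolute constant $C$, set
$$\zeta=\frac{\varepsilon}{CkH^2d^2},\qquad \rho=\max\{\zeta^{-1/\Gamma_k},\ \zeta^{\kappa-1}(2k/\beta)^\kappa\}.$$
Define $a_1=1$, $a_{k+1}=\zeta$, and
$$a_j=\min\{\beta/(2k),\ \zeta\rho^{\Gamma_{k+1-j}}\}\qquad(2\le j\le k).$$
The identity $\Gamma_{i+1}=1+\kappa\Gamma_i$ and the choice of $\rho$ give
$$a_{j-1}/\zeta\le\rho\,(a_j/\zeta)^\kappa\qquad(2\le j\le k+1).\tag{1}$$
The lottery weights are $\alpha_j=a_j$ for $2\le j\le k$, and $\alpha_1=1-\sum_{j=2}^ka_j$.

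Throughout, $\mathsf C$ denotes a quantity bounded by a fixed polynomial in $d,H,k$ and $\log(n|\mathcal A|/\delta)$. It may change from line to line. The batch size $n$ is the least integer with $n\ge\mathsf C_*\rho/\zeta^2$, where $\mathsf C_*$ is a sufficiently large polynomial of this kind.

### 5.2. Exploration and query answering

**Step 1: Cover.** Run the $n$ episodes of Lemma B.1. They produce $n$ policies and matrices $\Sigma_h$. Form the *truncated model*, in which a pair with $\|\phi_h\|^2_{\Sigma_h^{-1}}>\sqrt n$ has feature $0$ and ends the episode.

A *replay* runs each of the $n$ policies once more. Using the original features and the regularizer $\lambda$ of Lemma B.1, it computes
$$\Lambda_h=\lambda I+\sum_i\phi_{i,h}\phi_{i,h}^\top,\qquad \hat\mu_h(s)=\Lambda_h^{-1}\sum_i\phi_{i,h}\mathbf 1\{s_{i,h+1}=s\}.$$
Everything else below refers to the truncated model. The replay estimates mean features by
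$$\hat x_1^\pi=\phi_1^\pi(s_1),\qquad \hat x_{h+1}^\pi=\sum_s\langle\hat x_h^\pi,\hat\mu_h(s)\rangle\,\phi_{h+1}^\pi(s).$$

**Step 2: Pilot.** Run one replay and call its estimates $\tilde\mu_h,\tilde x_h^\pi$. For each $h<H$, let $\mathcal Y_h$ be the set of vectors $\tilde x_h^\pi$ of threshold policies. Let $\mathcal N_h\subseteq\operatorname{conv}\mathcal Y_h$ be a smallest $\zeta$-net. For $x\in\operatorname{conv}\mathcal Y_h$, define
$$q_x(s)=\langle x,\tilde\mu_h(s)\rangle+2\zeta,\qquad \tau(s)=\max_xq_x(s),\qquad \mathcal S_0=\{s:\tau(s)>6\zeta\}.$$

**Step 3: Measure.** For each $h<H$, let $\gamma$ be the equal mixture of two distributions on $\mathcal Y_h$. The first is uniform on a barycentric spanner (T4 in Appendix A). The second is chosen to maximize
$$\sum_{s\in\mathcal S_0}\tau(s)\log\det W(s),\qquad W(s)=\mathbb E_{y\sim\gamma}\frac{yy^\top}{q_y(s)}.$$
Determinants and inverses are taken on the span of $\mathcal Y_h$.

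Draw $y_1,\dots,y_n$ from $\gamma$. For each $y_i$, run a fixed threshold policy with that pilot estimate. Record the stage-$h$ feature $\phi_i$ and the next state $s_i'$. An episode truncated by stage $h$ has $\phi_i=0$ and no next state. For $x\in\mathcal N_h$ and $s\in\mathcal S_0$, set
$$c_i(s)=\frac{x^\top W(s)^{-1}y_i}{q_{y_i}(s)},$$
$$\hat p_x(s)=\langle x,\tilde\mu_h(s)\rangle+\frac1n\sum_ic_i(s)\big(\mathbf 1\{s_i'=s\}-\langle\phi_i,\tilde\mu_h(s)\rangle\big).$$

Under Assumption 3.1, sample uniformly random anchors $j_1,\dots,j_n$ instead. Put $c_i=d\,x_{j_i}$ and $\hat p_x(s)=\frac1n\sum_ic_i\mathbf 1\{s_i'=s\}$.

**Step 4: Fit.** For each $x\in\mathcal N_h$, partition the states into the bands
$$L_1=\{q_x\le6\zeta\},\qquad L_j=\Big\{\frac{6\zeta}{a_{j-1}}<q_x\le\frac{6\zeta}{a_j}\Big\}\ \ (2\le j\le k),\qquad L_{k+1}=\Big\{q_x>\frac{6\zeta}{a_k}\Big\}.$$
Consider the vectors $\hat p_x[\mathbf 1_{L_1^c}\phi_{h+1}^\pi]$ of norm at most 2, as $\pi$ ranges over all rules. Choose at most $(5/\zeta)^d$ rules whose vectors form a $\zeta$-net of this set. Call them *base rules*.

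A rule in $\Pi_{h+1}$ is specified by $x$, a base rule, an index $j\le k$ and two threshold rules. It follows the first threshold rule on $L_1$, the second on $L_j$ if $j\ge2$, and the base rule elsewhere. Let $\Pi_1$ be the constant rules, and let $\Pi=\prod_h\Pi_h$.

**Step 5: Validate and answer.** Run a fresh replay to estimate the mean features of every policy in $\Pi$. The *candidates* are the lotteries over $k$ policies of $\Pi$ with weights $\alpha$. Answer each query with a candidate of highest estimated utility.

## 6. Main Results

Let $0<\varepsilon\le1/8$, $k\ge1$ and $\beta\in[\varepsilon,1]$.

### 6.1. M1: Upper bound

**Theorem 6.1.** *In every linear MDP of Section 3.1, the algorithm is $(\varepsilon,\delta,k,\beta)$-accurate and uses*
$$N\le\operatorname{poly}\Big(d,H,k,\log\frac{|\mathcal A|}{\varepsilon\delta}\Big)\Big(\varepsilon^{-2-1/\Gamma_k}+\varepsilon^{\kappa-3}\beta^{-\kappa}\Big)$$
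*episodes. This holds with $\kappa=3/2$ using online episodes alone, and with $\kappa=2$ under Assumption 3.1. The bound does not depend on $|\mathcal S|$ or $m$.*

### 6.2. M2: Lower bound and the role of anchors

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Fix an integer $R\ge1$. Suppose a learner is $(\varepsilon,1/4,k,\beta)$-accurate on all linear MDPs with $H=2$, $d,m\le13R$ and $|\mathcal A|\le2^R/\varepsilon$. Then, with $\kappa=3/2$,*
$$N\ge(2R)^{-C}\varepsilon^{C/R}\Big(k^{-2}\varepsilon^{-2-1/\Gamma_k}+\varepsilon^{\kappa-3}\beta^{-\kappa}\Big).$$
*If accuracy is required only under Assumption 3.1, the bound holds with $\kappa=2$.*

*Both bounds hold even if the rewards are known and each episode may be replaced by one arbitrary simulator call per stage. They use only Tchebycheff queries for which a deterministic policy is optimal among all policies.*

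For $R=\lceil\log_2(1/\varepsilon)\rceil$, the two theorems match up to factors polynomial in $k$ and $\log(1/\varepsilon)$. For constant $R$, the exponent loses only $C/R$. Thus no smaller exponent is valid in all dimensions, even with an arbitrary dependence on $d$ and $m$. Since a simulator is allowed, the gap between the rows of our table is due to the anchored structure itself.

### 6.3. M3: The parametric threshold and hypervolume

**Corollary 6.3.** *Consider the class of Theorem 6.2 with $R=\lceil\log_2(1/\varepsilon)\rceil$ and $\delta=1/4$, as $\varepsilon\to0$. The choices*
$$k=\lceil\log_\kappa\log(1/\varepsilon)\rceil+1,\qquad\beta=\varepsilon^{1-1/\kappa}$$
*give $N\le\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$. Conversely, this sample size requires*
$$k\ge(1-o(1))\log_\kappa\log(1/\varepsilon),\qquad \beta\ge\varepsilon^{1-1/\kappa}/\operatorname{polylog}(1/\varepsilon).$$

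Let $\mathrm{HV}(X)$ be the volume of the nonnegative points dominated by some point of $X$. No convex hull is taken.

**Corollary 6.4.** *Let $Y$ be the set of true returns of the candidates, and $\hat Y$ their estimates clipped to $[0,H]^m$. With the sample size and probability of Theorem 6.1,*
$$\mathrm{HV}(Y)\ge\mathrm{HV}(\mathcal V_{\rm det})-mH^{m-1}\varepsilon,\qquad|\mathrm{HV}(\hat Y)-\mathrm{HV}(Y)|\le mH^{m-1}\varepsilon .$$

## 7. Discussion and Limitations

**Summary.** Episode-start randomization saves samples even when it cannot improve the optimum. Each extra policy lowers the worst-case exponent, and anchors make it fall faster.

**Limitations.** We identify the exponents of $\varepsilon$ and $\beta$, but not those of $d$ and $H$. For a fixed small $d$ or $m$, the true exponent may be lower. The benchmark is $\mathcal V_{\rm det}$, not its convex hull. The anchored upper bound uses anchor sampling, and the algorithm relies on exhaustive search.

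# Appendix Roadmap

Appendix A states the external results. In Appendix B, Sections B.1–B.2 prove the geometric lemmas, B.3–B.5 the upper bound, B.6 the lower bound, and B.7 the corollaries.

## A. External Tools and Theorem Blocks

**T1 (Bernstein).** Consider $n$ i.i.d. centered variables with variance at most $v$ and absolute value at most $b$. With probability at least $1-2e^{-\iota}$, their average has absolute value at most $\sqrt{2v\iota/n}+b\iota/n$.

**T2 (Symmetrization, Massart and McDiarmid).** Let $s_1,\dots,s_n$ be independent, and let fixed weights satisfy $\sum_iw_i^2\le1$. Suppose a class of $[-1,1]$-valued functions has at most $M$ restrictions to any $n$ points. With probability at least $1-e^{-\iota}$,
$$\sup_f\Big|\sum_iw_i\big(f(s_i)-\mathbb Ef(s_i)\big)\Big|\le C\sqrt{\log(2M)+\iota}.$$

**T3 (Jin et al., 2020, Lemma D.4; Abbasi-Yadkori et al., 2011, Lemma 11).** For adaptively collected transitions at one stage, let $G_i=I+\sum_{l<i}\phi_l\phi_l^\top$. Suppose a class of $[0,H]$-valued functions has a sup-norm $1/n$-cover of size $M$. With probability at least $1-\delta$, for all $i\le n$ and all $V$ in the class,
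$$\Big\|\sum_{l<i}\phi_l\big(V(s_l')-\langle\phi_l,\mu[V]\rangle\big)\Big\|^2_{G_i^{-1}}\le CH^2\big(d\log(1+n)+\log(M/\delta)\big).$$
Also, $\sum_{i\le n}\|\phi_i\|^2_{G_i^{-1}}\le2d\log(1+n)$.

**T4 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** A finite subset of $\mathbb R^d$ contains a basis of its span in which all its members have coefficients in $[-1,1]$.

**T5 (John's theorem).** A finite spanning subset of $\mathbb R^d$ can be mapped by an invertible linear map into the unit ball so that every linear functional bounded by 1 in absolute value on the image has norm at most $\sqrt d$.

**T6 (Sign patterns).** Any $M$ affine functions on $\mathbb R^d$ have at most $(2M+1)^d$ sign patterns. Hence threshold rules have at most $(2n|\mathcal A|^2+1)^d$ restrictions to $n$ states.

## B. Proofs for New Claims

The upper bound uses $O(H)$ good events. “With high probability” means that each fails with probability at most $\delta/(CH)$.

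### B.1. Proof of Lemma 4.2

Suppose some $\vartheta$ produces ties at $d+1$ distinct states. Then a vector of $d+1$ independent continuous differences $\psi(s,a)-\psi(s,a')$ lies in a fixed subspace of dimension at most $d$. There are finitely many choices of states and actions. So, almost surely, every $\vartheta$ produces ties at no more than $d$ states.

The convex set $\mathcal Z=\sum_sq(s)\operatorname{conv}\{\phi(s,a):a\in\mathcal A\}$ has support function $q[F_\vartheta]$. For $\|\vartheta\|\le1$,
$$\langle\vartheta,q'[\phi^{\pi'}]\rangle\le q'[F_\vartheta]\le q[F_\vartheta]+\eta'.$$
By separation, some $z\in\mathcal Z$ is within $\eta'$ of $q'[\phi^{\pi'}]$.

Maximize $\sum_{s,a}q(s)\sigma(a|s)\psi(s,a)$ over stochastic rules $\sigma$, subject to $\sum_{s,a}q(s)\sigma(a|s)\phi(s,a)=z$. Linear programming duality gives a multiplier $\vartheta$ such that an optimal $\sigma$ uses only maximizers of $\psi+\langle\vartheta,\phi\rangle$ wherever $q>0$. There it agrees with the threshold rule except at $d$ or fewer states. Each of these contributes error at most $2\eta$. ∎

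### B.2. Proof of Lemma 4.3

We select linearly independent vectors among the $z_t$, beginning with $z_{t_0}$. Suppose $r$ have been selected. Let $E_r$ be their span, $D_r$ the volume of their parallelepiped, and $\lambda_r$ the length of the projection of $\alpha$ onto $E_r$. The Gram determinant is a positive integer, so $D_r\ge1$. Put $\ell_r=D_r\lambda_r$. Then $\ell_1=\langle\alpha,z_{t_0}\rangle\le3t_0/2$.

Define $t^*$ by $Tt^*=(4\sqrt k\,T\lambda_r)^\kappa$. For every scale $t>t^*$,
$$\lambda_r\|z_t\|\le2\sqrt k\,\lambda_r(Tt)^{1-1/\kappa}<t/2\le\langle\alpha,z_t\rangle,$$
so $z_t\notin E_r$. In particular, $t^*\ge t_0$.

If $r<k$ and $t^*<1/2$, select $z=z_t$ for the smallest scale $t>t^*$. This scale is at most $Qt^*$. Let $z^\perp$ be the component of $z$ orthogonal to $E_r$. Then $D_{r+1}=D_r\|z^\perp\|$ and $\lambda_{r+1}\le\lambda_r+|\langle\alpha,z^\perp\rangle|/\|z^\perp\|$. Hence
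$$\ell_{r+1}\le D_r\big(2\lambda_r\|z\|+\langle\alpha,z\rangle\big)\le\tfrac52D_rQt^*.$$
Since $D_r\le D_r^\kappa$, this gives $T\ell_{r+1}\le\frac52Q(4\sqrt k\,T\ell_r)^\kappa$.

Set $u_r=(20kQ)^2T\ell_r$. For both values of $\kappa$ we obtain $u_{r+1}\le u_r^\kappa$. Therefore $u_r\le(800k^2Q^2Tt_0)^{\kappa^{r-1}}$.

If the selection reaches $r=k$, then $\ell_k\ge\|\alpha\|\ge k^{-1/2}$, so $T\le u_k$. Otherwise it stops at some $r<k$ with $t^*\ge1/2$, and then $T\le2(4\sqrt k\,T\ell_r)^\kappa\le u_r^\kappa$. Both cases give the claim. ∎

### B.3. Coverage and evaluation

**Lemma B.1** (Coverage). *With $n$ episodes one can obtain $n$ policies and matrices $\Sigma_h\succ0$ such that, with high probability, every policy in the original model satisfies*
$$\sum_h\mathbb E_\pi\min\{\|\phi_h\|^2_{\Sigma_h^{-1}},\sqrt n\}\le\mathsf C.\tag{2}$$
*For $\lambda=Cd\log(nH/\delta)$, each of the two replays satisfies $n\Sigma_h\preceq4\Lambda_h$ with high probability.*

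**Proof.** Let $G_{i,h}$ be as in T3. In episode $i$, use the reward $b_{i,h}=\min\{1,\sqrt n\,\|\phi_h\|^2_{G_{i,h}^{-1}}\}$. Let $\pi_i$ be greedy for
$$Q_{i,h}=\operatorname{clip}_{[0,H]}\big(b_{i,h}+\langle\phi_h,w_{i,h}\rangle+B\|\phi_h\|_{G_{i,h}^{-1}}\big).$$
Here $w_{i,h}=G_{i,h}^{-1}\sum_{l<i}\phi_{l,h}V_{i,h+1}(s_{l,h+1})$, $V_{i,h}=\max_aQ_{i,h}$ and $V_{i,H+1}=0$.

These value functions are parametrized by a vector of norm at most $Hn$ and a matrix $G^{-1}\preceq I$. Their log covering number at scale $1/n$ is $O(d^2\log(dHnB))$. By T3, a suitable $B\le\mathsf C$ ensures
$$|\langle\phi_h,\,w_{i,h}-\mu_h[V_{i,h+1}]\rangle|\le B\|\phi_h\|_{G_{i,h}^{-1}}.$$
Backward induction then gives
$$\max_\pi\sum_h\mathbb E_\pi b_{i,h}\le V_{i,1}(s_1)\le\sum_h\mathbb E_{\pi_i}\big[b_{i,h}+2B\|\phi_h\|_{G_{i,h}^{-1}}\big].$$
By Azuma's inequality and the last bound of T3, the right side sums over $i$ to at most $\mathsf C\sqrt n$. Since $b_{i,h}\ge b_{n+1,h}$, we obtain (2) with $\Sigma_h=G_{n+1,h}/n$.

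Fix a unit vector $w$. Let $X_i$ and $X_i'$ be the values of $\langle w,\phi_h\rangle^2$ in episode $i$ and in its replay. They lie in $[0,1]$ and are conditionally i.i.d. given $\pi_i$. Since $e^{1/4}-1<1-e^{-1}$, the process $\exp\sum_i(X_i/4-X_i')$ is a supermartingale. Markov's inequality and a $1/n$-net of unit vectors give $G_{n+1,h}\preceq4\Lambda_h$. ∎

By (2), any policy is truncated with probability at most $\mathsf C/\sqrt n\le\zeta$. Truncation therefore changes its mean features by at most $\zeta$. We work in the truncated model from now on. There, $\mathbb E_\pi\|\phi_h\|^2_{\Sigma_h^{-1}}\le\mathsf C$.

**Lemma B.2** (Replay). *Before a replay, fix at each stage a class of rules with at most $e^{\mathsf C}$ restrictions to any $n$ states. Let $\xi_h=\hat\mu_h-\mu_h$. With high probability, for all policies built from these rules,*
$$\sum_s\|\xi_h(s)\|^2_{\Sigma_h}\le\frac{\mathsf C}n,\qquad\|\hat x_h^\pi-x_h^\pi\|\le\frac{\mathsf C}{\sqrt n},\qquad\|\hat x_h^\pi-x_h^\pi\|_{\Sigma_h^{-1}}\le\frac{\mathsf C}{n^{1/4}}.$$

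**Proof.** Condition on the stage-$h$ features of the replay. The next states are then independent, and
$$\Lambda^{1/2}\xi[f]=\sum_i\Lambda^{-1/2}\phi_i\big(f(s_i')-\mathbb Ef(s_i')\big)-\lambda\Lambda^{-1/2}\mu[f].$$
Also $\sum_i\|\Lambda^{-1/2}\phi_i\|^2\le d$.

Collect this identity over the indicators of single states into a matrix. The Frobenius norm of its random part has mean at most $\sqrt d$, and is at most $\mathsf C$ by bounded differences. Averaging $\|\mu[f]\|^2\le d$ over random sign functions gives $\sum_s\|\mu(s)\|^2\le d$. Together with $n\Sigma\preceq4\Lambda$, this proves the first bound.

Next let $f=\langle\vartheta,\phi^\pi\rangle$, where $|\langle\vartheta,\phi\rangle|\le M$ on all pairs. By T4, $f$ is a combination of at most $d$ spanner coordinates of $\phi^\pi$. These coordinates lie in $[-1,1]$, and the coefficients lie in $[-M,M]$. Applying T2 coordinatewise gives $\|\xi[f]\|_\Sigma\le M\mathsf C/\sqrt n$ for all such $f$.

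Fix $\vartheta_h$. For $t\le h$ put $V_t=\langle\vartheta_t,\phi_t^\pi\rangle$, where $\vartheta_t=\mu_t[V_{t+1}]$ for $t<h$. Telescoping gives
$$\langle\hat x_h^\pi-x_h^\pi,\vartheta_h\rangle=\sum_{t<h}\langle\hat x_t^\pi,\xi_t[V_{t+1}]\rangle .$$
If $\|\vartheta_h\|_{\Sigma_h}\le1$, we may take $M=n^{1/4}$ at every stage. As long as the earlier errors in the $\Sigma_t^{-1}$ norms are at most 1, we have $\|\hat x_t^\pi\|_{\Sigma_t^{-1}}\le\mathsf C$. The current error is then at most $\mathsf Cn^{-1/4}\le1$, so the third bound follows by induction. Taking $\|\vartheta_h\|\le1$ and $M=1$ gives the second. ∎

### B.4. Estimating state probabilities

Write each $x\in\operatorname{conv}\mathcal Y_h$ as a fixed mixture of pilot estimates. Let $x^\circ$ be the same mixture of the true mean features. Then $p_x=\langle x^\circ,\mu_h(\cdot)\rangle$ is a sub-probability measure. Lemma B.2 and T6 give
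$$\|x-x^\circ\|\le\frac{\zeta}{4\sqrt d},\qquad p_x+\zeta\le q_x\le p_x+3\zeta.\tag{3}$$
These bounds hold for any choice of the mixture. In particular, $q_x\le2p_x$ outside $L_1$.

By T4, every transition law is dominated by the sum of $d$ fixed transition laws. Hence $\sum_{s\in\mathcal S_0}\tau(s)\le2d$ and $|\mathcal S_0|\le d/\zeta$.

**Lemma B.3.** *Before Step 3, fix for each $x\in\mathcal N_h$ at most $e^{\mathsf C}$ test functions $f:\mathcal S_0\to[-1,1]$. With high probability, for every $x$, the error $e=\hat p_x-p_x$ satisfies $|e[f]|\le\zeta$ for all these tests. Moreover, for every $U\subseteq L_1^c$,*
$$\sum_{s\in U}|e(s)|\le\zeta+\frac{\zeta}{8H}\sqrt{\frac{|U|\,p_x(U)^{\kappa-1}}{\rho}}.\tag{4}$$

**Proof.** *The design.* First take $\kappa=3/2$, and put $g_x(s)=x^\top W(s)^{-1}x$. The spanner half of $\gamma$ gives $g_x(s)\le2d^2\tau(s)$. First-order optimality of the other half gives, for every $y\in\mathcal Y_h$,
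$$\sum_{s\in\mathcal S_0}\tau(s)\frac{g_y(s)}{q_y(s)}\le2d\sum_{s\in\mathcal S_0}\tau(s)\le4d^2.$$
The left side is convex in $y$, so the bound extends to $x$. Thus $\sum_sg_x(s)^2/q_x(s)\le8d^4$. By Cauchy–Schwarz, for $U\subseteq L_1^c$,
$$\sum_{s\in U}g_x(s)\le\mathsf C\,p_x(U)^{\kappa-1}.\tag{5}$$
The definition of $c_i$ gives $\mathbb E[c_i(s)y_i]=x$ and $\mathbb E[c_i(s)^2q_{y_i}(s)]=g_x(s)$. Using (3), we obtain
$$\mathbb E\big[c_i(s)^2\mathbf 1\{s_i'=s\}\big]\le g_x(s)\le\mathsf C\tau(s),\qquad|c_i(s)|\le\mathsf C\tau(s)/\zeta,\tag{6}$$
and also $\mathbb Ec_i(s)^2\le g_x(s)/\zeta$.

*The remainder.* Let $\xi=\tilde\mu_h-\mu_h$ and $r(s)=x-\frac1n\sum_ic_i(s)\phi_i$. Then
$$e(s)=\frac1n\sum_ic_i(s)\big(\mathbf 1\{s_i'=s\}-\langle\phi_i,\mu_h(s)\rangle\big)+\langle r(s),\xi(s)\rangle+\langle x-x^\circ,\mu_h(s)\rangle.$$
We have $\mathbb Er(s)=\mathbb E[c_i(s)(y_i-\mathbb E[\phi_i\mid y_i])]$. By Lemma B.2, its $\Sigma_h^{-1}$ norm is at most $\mathsf Cn^{-1/4}\sqrt{\tau(s)/\zeta}\le\sqrt{\tau(s)}$.

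Each coordinate of $c_i(s)\Sigma_h^{-1/2}\phi_i$ has second moment at most $\mathsf C\tau(s)/\zeta$ and absolute value at most $\mathsf C\tau(s)n^{1/4}/\zeta$. By T1, $\|r(s)\|_{\Sigma_h^{-1}}\le2\sqrt{\tau(s)}$. Cauchy–Schwarz, Lemma B.2 and (3) now show that the last two terms of $e$ have total $\ell_1$ norm at most $\zeta/2$ on $\mathcal S_0$.

*Anchors.* For $\kappa=2$, the estimator has mean $\langle x,\mu_h(s)\rangle$. Since $0\le x_j^\circ\le1$, each summand has second moment
$$d\sum_jx_j^2\mu_{h,j}(s)\le2d\,q_x(s).$$
Thus (5) and (6) hold with $g_x=2dq_x$. By (3), the bias has $\ell_1$ norm at most $\zeta/4$.

*The noise.* In both cases, what remains of $e$ is an average of i.i.d. centered terms. The events $\{s_i'=s\}$ are disjoint. By (6), testing against $f$ therefore gives variance at most $\mathsf C$ and range at most $\mathsf C/\zeta$. T1 and a union bound yield $|e[f]|\le\zeta$.

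At a single state, T1 bounds the noise by $\mathsf C\sqrt{g_x(s)/n}+\mathsf C\tau(s)/(\zeta n)$. Sum over $U$ and apply Cauchy–Schwarz and (5). The choice of $n$ gives (4). ∎

### B.5. Proof of Theorem 6.1

We apply Lemma B.3 to two families of tests for each $x$.

1. Choose at most $(3/\zeta)^d$ rules whose vectors $p_x[\mathbf 1_{L_1^c}\phi^\pi]$ form a $\zeta$-net of all such vectors. Test the coordinates of $\mathbf 1_{L_1^c}\phi^\pi$ for these rules.
2. Test $\mathbf 1_{L_j}F_\vartheta$ for $2\le j\le k$ and $\vartheta$ in a $\zeta$-net of the unit ball.

Since $|L_1^c|\le1/\zeta$, (4) gives $\|e\mathbf 1_{L_1^c}\|_1\le1$. Hence $|e[\mathbf 1_{L_j}F_\vartheta]|\le2\zeta$ for every $\|\vartheta\|\le1$.

Fix any deterministic Markov policy $\pi^*$, with mean features $x_h^*$. We construct a candidate with nearly the same mean features.

**Reference measures.** Any linear functional of $x_h^\pi$ is maximized by acting greedily for linear action values. A threshold rule whose parameter is a large multiple of the action-value parameter selects only greedy actions. Hence $x_h^*$ lies in the convex hull of the mean features of threshold policies.

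For each $h<H$ we can therefore choose $x\in\mathcal N_h$ with $\|x^\circ-x_h^*\|\le3\zeta$. Put $p_{h+1}=p_x$. This measure is within $3\sqrt d\,\zeta$, in $\ell_1$, of the state law of $\pi^*$ at stage $h+1$.

Now fix a stage $h\ge2$. Write $p=p_h$, and let $e$ and $L_j$ be the associated error and bands.

**Each band's error fits inside its component.** Let $2\le j\le k+1$, $U\subseteq L_j$ and $w=p(U)$. Every state of $L_j$ has $p(s)\ge\zeta/a_{j-1}$, so $|U|\le wa_{j-1}/\zeta$. By (4) and (1),
$$\sum_{s\in U}|e(s)|\le\zeta+\frac\zeta{8H}\Big(\frac{a_jw}\zeta\Big)^{\kappa/2}\le2\zeta+\frac{a_jw}{8H}.\tag{7}$$
In particular, $\|e\mathbf 1_{L_{k+1}}\|_1\le3\zeta$.

For $2\le j\le k$, let $e^j$ be $e\mathbf 1_{L_j}$ clipped pointwise to $\pm a_jp/(8H)$. Put $e^1=0$. Applying (7) to the clipped states gives
$$\|e\mathbf 1_{L_j}-e^j\|_1\le2\zeta,\qquad\text{and so}\qquad|e^j[F_\vartheta]|\le4\zeta\quad(\|\vartheta\|\le1).\tag{8}$$

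**The main rule.** By the first family of tests, some base rule $b$ satisfies
$$\big\|(p+e)[\mathbf 1_{L_1^c}\phi^b]-p[\mathbf 1_{L_1^c}\phi^{\pi^*}]\big\|\le(2+\sqrt d)\zeta.$$
On $L_1$ we have $p\le6\zeta$. Lemma 4.2 with $q=q'=p\mathbf 1_{L_1}$ gives a threshold rule that matches $\pi^*$ there to within $12d\zeta$. Let $\bar\pi$ follow this rule on $L_1$ and $b$ elsewhere. With (7) and (8),
$$\Big\|\Big(p+\sum_je^j\Big)[\phi^{\bar\pi}]-x_h^*\Big\|\le Ckd\zeta.\tag{9}$$

**The correcting rules.** All components play $\pi_1^*(s_1)$ at stage 1. We maintain share functions $\omega_h^j$ on the states with
$$\sum_j\omega_h^j=1,\qquad|\log(\omega_h^j/\alpha_j)|\le\frac{2h}{5H},\tag{10}$$
starting from $\omega_2^j=\alpha_j$. In particular, $\alpha_j/2\le\omega_h^j\le2\alpha_j$.

Set $\nu^j=\omega_h^jp+e^j$, which is nonnegative. Let $\pi_h^1=\bar\pi$. For $j\ge2$ we have $\omega_h^jp\le12\zeta$ on $L_j$. By (8), Lemma 4.2 applies on $L_j$ with $q=\omega_h^jp$ and $q'=\nu^j$. It gives a rule $\pi_h^j\in\Pi_h$, equal to $\bar\pi$ outside $L_j$, such that
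$$\big\|(\omega_h^jp)[\phi^{\pi_h^j}]-\nu^j[\phi^{\bar\pi}]\big\|\le28d\zeta.\tag{11}$$

For $h<H$, let $\bar\nu^j$ be the image of $\nu^j$ under the transition kernel of $\bar\pi$. Define $\omega_{h+1}^j=\bar\nu^j/\sum_i\bar\nu^i$, with value $\alpha_j$ where the denominator vanishes.

Pointwise, $\nu^j$ is within a factor $1\pm\frac1{4H}$ of $\omega_h^jp$. Also $\sum_i\nu^i$ is within a factor $1\pm\frac1{16H}$ of $p$. The logarithm of their ratio thus differs from $\log\omega_h^j$ by at most $\frac1{3H}+\frac1{15H}=\frac2{5H}$. A common nonnegative kernel preserves uniform bounds on a ratio of measures. So (10) holds at stage $h+1$.

**Errors add across stages.** Let $m_h^j$ be $\alpha_j$ times the state law of $\pi^j$ at stage $h$, and put
$$D_h=\sum_j\|m_h^j-\omega_h^jp_h\|_1.$$
Then $D_2\le3\sqrt d\,\zeta$. Transition kernels do not increase $\ell_1$ distances, and $\|\langle y,\mu_h(\cdot)\rangle\|_1\le\sqrt d\,\|y\|$ for every $y$. By (11) and (9),
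$$D_{h+1}\le D_h+28kd^{3/2}\zeta+\Big\|\sum_j\bar\nu^j-p_{h+1}\Big\|_1\le D_h+Ckd^{3/2}\zeta.$$
Using (9) and (11) once more gives
$$\Big\|\sum_j\alpha_jx_h^{\pi^j}-x_h^*\Big\|\le D_h+Ckd\zeta\le CHkd^{3/2}\zeta .$$

**Conclusion.** Undoing the truncation adds at most $2\zeta$ to this bound. For every admissible reward, the candidate's return is therefore within $CkH^2d^2\zeta$ of $v(\pi^*)$ in sup norm. This is at most $\varepsilon/2$ when the constant defining $\zeta$ is large enough.

Each class $\Pi_h$ is fixed before Step 5. By T6, it has at most $e^{\mathsf C}$ restrictions to $n$ states. Lemma B.2 shows that every candidate's return is estimated to within $\varepsilon/4$. Maximizing the estimated utility thus loses at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$.

None of the good events depends on the query. The algorithm uses at most $(H+2)n$ episodes, which gives the stated bound. ∎

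### B.6. Proof of Theorem 6.2

First, $N\ge c\varepsilon^{-2}$. This is the usual two-point bound for two anchor actions that reach a rewarding state with probabilities $\frac12\pm2\varepsilon$, in unknown order.

**Parameters.** Put
$$Q=\lceil\varepsilon^{-1/R}\rceil,\qquad Z=RQ^2,\qquad\varepsilon_0=36Z\varepsilon,$$
$$\rho=C_0Z^4N\varepsilon_0^2,\qquad T=\rho^{1/(\kappa-1)}/\varepsilon_0 .$$
Here $C_0\ge2^{13}$ is an absolute constant large enough that $\rho\ge256Z^2$. It suffices to prove
$$\rho\ge Z^{-C}\max\{k^{-2}\varepsilon^{-1/\Gamma_k},\ \varepsilon^{\kappa-1}\beta^{-\kappa}\}.\tag{12}$$

The scales are the numbers $t=Q^{-i}/2$, $i\ge0$, with $t\ge2^{10}Z^4\rho\varepsilon_0$. If there are none, then $\rho\ge Z^{-C}/\varepsilon$, which implies (12). Otherwise there are at most $R$ scales. Let $t_0$ be the smallest. For each scale, define
$$b_t=\varepsilon_0/t,\qquad n_t=\lceil(Tt)^{1-1/\kappa}\rceil,\qquad\Delta_t=\varepsilon_0/n_t.$$
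Then $\Delta_t\le b_t/2$, and
$$n_t\ge\rho,\qquad n_t^\kappa b_t^{\kappa-1}\ge\rho,\qquad n_tb_t\le2(\rho b_t)^{1/\kappa}\le\frac1{16Z^2}.$$

For $\kappa=2$, let $J_t=0$. For $\kappa=3/2$, let $J_t$ be the largest integer with $Q^{2J_t}n_tb_t\le1/(16Z^2)$. Thus $0\le J_t\le R$. Put $G_t=Q^{J_t}$. In both cases,
$$n_t^2G_tb_t\ge\rho/(4Z^2).\tag{13}$$
For $\kappa=3/2$, this follows from $G_t\sqrt{n_tb_t}\ge1/(4ZQ)$.

**Transitions.** The actions at $s_1$ are the strings $g\in\{0,\dots,Q-1\}^R$. For each scale $t$ and each *label* $y\in\{0,\dots,Q-1\}^{J_t}$, there are $n_t$ pairs of states $(t,y,i,\pm)$. Each pair has an independent uniform hidden sign $\sigma_{t,y,i}$. Set
$$P(t,y,i,\pm\mid g)=q_t(g,y)\pm\sigma_{t,y,i}\Delta_t,\qquad q_t(g,y)=b_t+G_tb_t\sum_{l\le J_t}(g_l-y_l)^2.$$
Each scale has total probability at most $4ZG_t^2n_tb_t\le1/(4Z)$. The remaining probability goes to a dummy state. At stage 2 the learner chooses $a\in\{0,1\}$, and the episode ends.

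**Rewards.** We use three kinds of objectives.

- For each scale $t$, pay $a$ at stage 2 if the state has scale $t$.
- For each $l\le R$ and $j\in\{0,1,2\}$, pay $a(y_l/Q)^j$ at stage 2 if the state's label has an $l$-th digit.
- For each $l\le R$ and $j\in\{1,2\}$, pay $(g_l/Q)^j$ at stage 1.

For each objective $r$, we also include the complement $1-r$ at the same stage. Thus $m\le12R$.

Stage 1 is linear in the functions $1,g_l,g_l^2$. At stage 2, take a constant and the reward vector as features. Then $d\le13R$, and T5 supplies the norm conditions.

For $\kappa=2$, transitions do not depend on $g$. In that case we identify all root actions and keep only the first kind of objective, with its complements. One-hot features then satisfy Assumption 3.1, after adding unreachable anchors that lead to the dummy state.

**Queries.** Let $\pi_g$ play $g$ at the root. At stage 2, it plays $a=1$ exactly at the heavier state of each pair whose label is a prefix of $g$. Its return on the objective of scale $t$ is $n_tb_t+\varepsilon_0$. Its whole return vector is independent of $\sigma$.

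After exploration, draw $g$ uniformly and ask the query
$$u_g(v)=\min_i\big(v_i-v_i(\pi_g)\big).$$
Because of the complements, $u_g(v)=-\|v-v(\pi_g)\|_\infty$ on achievable returns. Hence $\pi_g$ is optimal among all policies.

**What a correct answer implies.** Let the answer have weights $\alpha$. At scale $t$, consider the $n_t$ pairs whose label is a prefix of $g$, and write $\sigma_t$ for their signs.

Suppose component $j$ plays $g$ at the root, and plays $a_i^+,a_i^-$ on pair $i$. Put
$$z_{t,j}=\sum_i(a_i^++a_i^-)-n_t,\qquad c_{t,j}=(a_i^+-a_i^-)_i.$$
For a component with another root action, put $z_{t,j}=0$ and $c_{t,j}=0$. Then $z_t\in\mathbb Z^k$, $\|z_t\|_\infty\le n_t$, and $c_t=\sum_j\alpha_jc_{t,j}\in[-1,1]^{n_t}$.

Suppose the answer has utility at least $-\varepsilon$. The expectation of $a(y_l-g_l)^2/Q^2$, over states with an $l$-th digit, is a linear combination of three objectives. Its coefficients have total absolute value at most 4, and it vanishes under $\pi_g$. Summing over $l$, the lottery plays $a=1$ at a wrong label with probability at most $4Z\varepsilon$. Likewise, it plays a wrong root action with probability at most $4Z\varepsilon$. The objective of scale $t$ now gives
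$$\big|b_t\langle\alpha,z_t\rangle+\Delta_t\langle\sigma_t,c_t\rangle-\varepsilon_0\big|\le(1+8Z)\varepsilon\le\varepsilon_0/4.\tag{14}$$

**The signs remain hidden.** The likelihood of each observation involves at most one sign. So the signs are independent given the transcript. Let $\bar\sigma$ denote their posterior means.

For one sign, $\mathbb E|\bar\sigma_{t,y,i}|$ equals the total variation distance between the two transcript laws conditioned on that sign. A call at action $g'$ contributes divergence
$$2\Delta_t\log\frac{q_t(g',y)+\Delta_t}{q_t(g',y)-\Delta_t}\le\frac{8\Delta_t^2}{q_t(g',y)}.$$
Let $g^{(1)},\dots,g^{(N)}$ be the stage-1 calls. Pinsker's inequality in both directions, convexity and the chain rule give
$$\big(\mathbb E|\bar\sigma_{t,y,i}|\big)^2\le4\Delta_t^2\,\mathbb E\sum_{l=1}^N\frac1{q_t(g^{(l)},y)}.$$
For every $g'$, the average of $1/q_t(g',y)$ over labels is at most $2/(G_tb_t)$. The queried label is uniform and independent of the exploration. Given the transcript, the query and the learner's random seed, $c_t$ is fixed. Therefore, by (13),
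$$\frac{\mathbb E|\langle\sigma_t,c_t\rangle|}{n_t}\le\sqrt{\frac{8N\Delta_t^2}{G_tb_t}}+\frac1{\sqrt{n_t}}\le\frac1{8Z}.$$
By Markov's inequality and a union bound, with probability at least $1/2$ every scale has $|\langle\sigma_t,c_t\rangle|\le n_t/4$.

The answer is correct with probability at least $3/4$, so some outcome has both properties. For that outcome, (14) yields
$$t/2\le\langle\alpha,z_t\rangle\le3t/2\qquad\text{at every scale.}$$

**Conclusion.** Lemma 4.3 applies, and $Tt_0\le2^{10}QZ^4\rho^{\kappa/(\kappa-1)}$. Hence
$$\frac{\rho^{1/(\kappa-1)}}{\varepsilon_0}\le\big(k^2Z^C\rho^{\kappa/(\kappa-1)}\big)^{\kappa^{k-1}}.$$
Since $\kappa^{k-1}\le\Gamma_k=(\kappa^k-1)/(\kappa-1)$, we obtain $1/\varepsilon_0\le(k^2Z^C\rho)^{\Gamma_k}$. This proves the first part of (12).

At $t=1/2$, the number $\langle\alpha,z_t\rangle$ lies in $[1/4,3/4]$. It is also within $2\beta n_t$ of the integer $z_{t,1}$. Thus $16\beta T^{1-1/\kappa}\ge1$, and
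$$\rho=(\varepsilon_0T)^{\kappa-1}\ge\varepsilon_0^{\kappa-1}(16\beta)^{-\kappa}.$$
This proves the second part. ∎

### B.7. Proofs of Corollaries 6.3 and 6.4

The stated $k$ satisfies $\Gamma_k\ge\log(1/\varepsilon)$, and the stated $\beta$ gives $\varepsilon^{\kappa-3}\beta^{-\kappa}=\varepsilon^{-2}$. Theorem 6.1 gives sufficiency.

Conversely, Theorem 6.2 forces both $k^{-2}\varepsilon^{-1/\Gamma_k}$ and $\varepsilon^{\kappa-1}\beta^{-\kappa}$ to be at most polylogarithmic. The second condition gives the bound on $\beta$. For the bound on $k$, we may assume $k\le\log(1/\varepsilon)$. The first condition then gives
$$2\kappa^k\ge\Gamma_k\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
This proves Corollary 6.3.

For Corollary 6.4, let $X,X'\subseteq[0,H]^m$, with every point of $X$ within $\varepsilon$ of $X'$ in sup norm. From the region dominated by $X$, remove the points with some coordinate below $\varepsilon$. This removes volume at most $mH^{m-1}\varepsilon$. After translation by $-\varepsilon\mathbf 1$, the remainder is dominated by $X'$. Hence $\mathrm{HV}(X')\ge\mathrm{HV}(X)-mH^{m-1}\varepsilon$. By Section B.5, this applies to the pairs $(\mathcal V_{\rm det},Y)$, $(Y,\hat Y)$ and $(\hat Y,Y)$. ∎
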